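# Sharp smoothness conditions for wavelet estimation of an additive component over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of one component of an additive regression model of fixed dimension under integrated squared error. The design density is unknown and is only assumed to be bounded above and away from zero. The errors are subexponential, and the components are bounded functions in given Besov balls. The component of interest, of smoothness $s$ and integrability index $p_1$, satisfies $p_1\ge2$ or $s\ge1/p_1$. We determine the exponent of the minimax risk for all Besov indices of the other components. We also give explicit conditions, sharp apart from cases of equality, under which a nonadaptive wavelet estimator attains the one-dimensional rate $n^{-2s/(2s+1)}$. Smoothness above $s/(2s+1)$ for the other components is enough in every dimension. The exact threshold depends on how spatially inhomogeneous they are and, for some indices, on the integer part of $s$.

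## 1. Introduction

In the additive model
$$Y=\alpha+g_1(X_1)+\cdots+g_d(X_d)+\varepsilon,\qquad \mathbf X\in[0,1]^d,\quad d\ge2,\tag{1.1}$$
one hopes to estimate $g_1$ as accurately as if the nuisance components $g_2,\dots,g_d$ were known. Stone (1985) showed that this is possible, in terms of rates, when all components have the same Hölder smoothness. Zhang and Wong (2003) allowed different and inhomogeneous smoothness, $g_u\in B^{s_u}_{p_u,q_u}$. Writing $s=s_1$, their wavelet estimator attains the oracle rate $n^{-2s/(2s+1)}$ if the design density is continuous and positive and
$$s_u>\max\{d/2,\ d/p_u\},\qquad u=1,\dots,d.\tag{1.2}$$

Oracle results with requirements that do not grow with $d$ were obtained by Horowitz, Klemelä and Mammen (2006), for Lipschitz components. Van de Geer and Muro (2015) treated unequal smoothness under regularity conditions on the design. The closest work is Wahl (2014). His Corollary 3 shows that, for two Sobolev components, $s_2>s/(2s+1)$ is sufficient without any smoothness of the density. He also treats many components, and lowers the requirement for smooth densities. We know of no weaker published condition for rough densities, and of no matching lower bound. The recent papers of Jirak, Meister and Rohde (2026) and Ferrere, Gamboa and Loubes (2026) concern, respectively, asymptotic equivalence and classes defined through density-weighted components.

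We assume bounded components, a density bounded above and away from zero, subexponential errors, and $p_1\ge2$ or $s\ge1/p_1$. These requirements, listed in Section 4, all follow from those of Zhang and Wong (2003). Put $1/p'=1-1/(p\wedge2)$ and
$$t^*(s,p)=\max\left\{\frac{s}{2s+2},\ \frac{s}{(p\wedge2)(2s+1)},\ \frac{(2\lfloor s\rfloor+1)(s-\lfloor s\rfloor/p')}{4s(\lfloor s\rfloor+1)+1}\right\}.\tag{1.3}$$
Our results are as follows.

1. The oracle rate is attained, with no logarithmic loss, if
$$s_u>t^*(s,p_u)\quad(2\le u\le d),\qquad \frac1{s_u}+\frac1{s_w}<4+\frac2s\quad(2\le u<w\le d).\tag{1.4}$$
If any of these inequalities is strictly reversed, the minimax risk is larger by a power of $n$.
2. For all Besov indices of the nuisance components, the minimax risk is $n^{-2/N^*+o(1)}$, with $N^*$ given in (3.2).
3. Spatial inhomogeneity of a nuisance component has a price. For $d=2$ and $s=2$, the threshold for $s_2$ is $\max\{1/3,\,2/(5p_2)\}$, whereas (1.2) asks for $s_2>\max\{1,2/p_2\}$. For $d=2$ and any $s$, the value $s/(2s+1)$ is the true threshold only when $p_2=1$.

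The estimator removes the roughest nuisance component by differencing observations that are close in the corresponding covariate. Very close pairs are rare, so they can correct the bias in only a limited number of directions. We find those directions from groups of $2,4,6,\dots$ close design points. The lower bound shows where this search must stop, which explains the integer part in (1.3).

Several ingredients come from earlier work. Close pairs and mixture lower bounds were used for functionals by Robins et al. (2008, 2009). Related lower bounds are due to Kennedy et al. (2024) and, for rough designs, Aronow and Lopatto (2026) and Hou and Li (2026). The reweighting of a prior to cancel the normalization of a random density appears in Aronow and Lopatto (2026). Hiding a direction by matching moments is as in Diakonikolas, Kane and Stewart (2017), and Lemma 5.4 is related to the extremal distributions of Benjamini, Gurel-Gurevich and Peled (2012). The rank argument in Lemma 5.6 adapts Erdős, Lovász and Spencer (1979). The level-dependent thresholds follow Delyon and Juditsky (1996) and Zhang and Wong (2003).

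Section 2 collects the tools, Section 3 defines the estimator and Section 4 states the theorems. They are proved in Section 5, with the proofs of the lemmas left to the Appendix.

## 2. Wavelets, Besov balls and auxiliary inequalities

Let $(\psi_\lambda)$ be the orthonormal wavelet basis of $L^2[0,1]$ of Cohen, Daubechies and Vial (1993), with regularity above $s$. It includes the scaling functions and is ordered by the level $|\lambda|$. The coefficients of $g\in B^s_{p,q}$ satisfy
$$\Big(\sum_{|\lambda|=j}|\beta_\lambda|^p\Big)^{1/p}\le C2^{-j(s+1/2-1/p)}\|g\|_{B^s_{p,q}}.\tag{2.1}$$
The *cells of scale $K$* are the $K$ equal subintervals of $[0,1]$, and $P_K$ denotes averaging over them.

**Proposition 1** [standard; see DeVore and Lorentz (1993)].

(a) *$B^s_{p,q}\subset B^{\tilde s}_{\tilde p,\infty}$ if $0<\tilde s\le s-(1/p-1/\tilde p)_+$, and $C^{\tilde s}\subset B^s_{p,q}$ if $\tilde s>s$.*

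(b) *For $0<t<1$, $\|g-P_Kg\|_p\le CK^{-t}\|g\|_{B^t_{p,\infty}}$.*

(c) *For $0<t<1$, if $g$ is continuous and linear on each cell of scale $K$, then $\|g\|_{B^t_{p,q}}\le CK^t\|g\|_p$.*

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ the largest absolute row sum. The positive constants $c,C$ may change from line to line, but depend neither on $n$ nor on the distribution within the model. Throughout, $n$ is sufficiently large.

**Proposition 2.**

(a) [Tropp (2012)] *Let $Z_I$ be independent positive semidefinite matrices of order at most $n^C$, with $\|Z_I\|\le a\le1/\log n$ and $\|\sum EZ_I\|\le C$. Then $\|\sum(Z_I-EZ_I)\|=O(\sqrt{a\log n})$ with probability $1-O(n^{-2})$.*

(b) [Pollard (1984), Section II.3] *Let $Z_I(\cdot)$ be independent processes on a finite set, with $\operatorname{Var}\sum_I Z_I(a)\le x^2/8$ for all $a$. With independent random signs $e_I$,*
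$$P\Big(\max_a\big|\textstyle\sum_I (Z_I(a)-EZ_I(a))\big|>x\Big)\le4P\Big(\max_a\big|\sum_I e_IZ_I(a)\big|>x/4\Big).$$

(c) [Dual Sudakov inequality; Pajor and Tomczak-Jaegermann (1986)] *Let $|v_1|,\dots,|v_K|\le1$. A subset of the Euclidean unit ball that is $r$-separated for the seminorm $\max_I|v_I^T\cdot|$ has log-cardinality at most $Cr^{-2}\log(2K)$.*

(d) [O'Donnell (2014), Chapter 9] *A polynomial $P$ of degree at most $2L$ in independent random signs satisfies $\|P\|_r\le(r-1)^L\|P\|_2$ for $r\ge2$.*

## 3. Estimation procedure

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$ in (1.1). For an integer $L\ge0$ and $0<\gamma<1$, let $k=(1-\gamma/p')/t$ and $\mu_L=\min(1/s,\gamma/L)$, with $\mu_0=1/s$. Define
$$\Psi(s,t,p)=\sup_{L,\gamma}\ \min\left\{\frac{k+\mu_L+2}{2},\ \frac{(2L+1)k+\mu_L+2\gamma}{2L+2}\right\},\tag{3.1}$$
$$N_0=\max\Big\{\max_{u\ge2}\Psi(s,s_u,p_u),\ \max_{2\le u<w}\tfrac12\big(\tfrac1{s_u}+\tfrac1{s_w}\big)\Big\},\qquad N^*=\max\{2+1/s,\ N_0\}.\tag{3.2}$$
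The maximum over pairs is omitted when $d=2$. If $t\ge1/2$, then $\Psi\le2+1/(2s)$. If $t\le1/2$, then
$$2\Psi(s,t,p)\ge\max\Big\{2+\frac1t,\ \frac1s+\frac1t,\ 2+\frac1s+\frac1{(p\wedge2)t}\Big\}.\tag{3.3}$$
The three terms arise from the limits $(L,\gamma)\to(\infty,0)$, $(0,0)$ and $(0,1)$.

**Tuning.** Fix $N_1\ge2+1/s$ with $N_1>N_0$. We aim at the accuracy $\Delta=n^{-1/N_1}$. For $u\ge2$, replace $s_u$ by $s_u\wedge\frac12$ and $p_u$ by $p_u\wedge2$. This is allowed by Proposition 1(a), and the bounds on $\Psi$ just given show that $N_0<N_1$ still holds. Order the covariates so that $t=s_2$ is the smallest nuisance smoothness, and put $p=p_2$.

Choose $N$ with $\max\{N_0,2,1/s\}<N<N_1$, and $\epsilon>0$ with $(1-2\epsilon)/N\ge1/N_1$. Let
$$\delta=n^{-1/N},\qquad m=\lceil\delta^{-1/s}\rceil,\qquad\sigma=\max\{2,1/s,1/s_3,\dots,1/s_d\}.$$
Take a grid $N=k_0<\dots<k_{i^*}=1/t$ with gaps at most $\epsilon$. If $N\ge1/t$, take only $k_0=N$, so that $i^*=0$. Let $D$ and $K_i$ be the smallest powers of two not less than $\delta^{-\sigma}$ and $\delta^{-k_i}$. Write $n_q(K)=n^q/K^{q-1}$ and $\nu_i=n_2(K_i)$. By (3.2) and (3.3),
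$$2N>1/t+\sigma,\qquad 2N>2+1/s+1/(pt),\qquad N>\sigma.\tag{3.4}$$
In particular, $\nu_i\ge n^cD\ge\delta^{-2}$ for every $i$.

**Subsamples.** Each empirical average in Steps 1 and 2 uses a fresh subsample, and the number of these is bounded. They are drawn from the first half of the data, with independent Poisson sizes having equal means and total mean $n/4$. If the data run out, or a matrix to be inverted is singular, the estimator is zero. Running out has exponentially small probability and the estimator is bounded, so in the analysis we may treat the subsamples as independent Poisson samples.

At a scale $K\ge n$, a *$q$-tuple* is the content of a cell for $X_2$ that holds exactly $q$ observations of the subsample. Let $\mathbb P_q\varphi$ be the sum of $\varphi$ over the $q$-tuples, divided by $n_q(K)$. The cells contribute independently, and the expectation is
$$\mathbb E_q\varphi=\sum_Iw_{I,q}E(\varphi\mid I),\qquad w_{I,q}\asymp1/K,\tag{3.5}$$
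where, given $I$, the $q$ observations are independent and conditioned on $X_2\in I$.

**Step 1: differences.** Let $\Phi(x)\in\mathbb R^{(d-1)D}$ have the entries $\sqrt D\,1\{x_u\in\text{cell}\}$, for $u\ne2$ and all cells of scale $D$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant within each of the $d-1$ blocks. For a pair at scale $K_i$, put $V=\Phi(\mathbf X)-\Phi(\mathbf X')$ and $U=Y-Y'$. Compute $\hat A_i=(\mathbb P_2VV^T+\Pi)^{-1}$ and iterate
$$\theta^{(0)}=0,\qquad\theta^{(l+1)}=\theta^{(l)}+\hat A_i\big\{\mathbb P_2V(U-V^T\theta^{(l)})-\Pi\theta^{(l)}\big\}.\tag{3.6}$$
The number $R$ of iterations is a constant with $(D/\nu_i)^{R/2}\le n^{-2}$. Let $\mathcal W$ map $\theta$ to the first $D$ wavelet coefficients of the $x_1$-part of $\Phi^T\theta$, so that $\|\mathcal W\|\le1$. Set $\hat\beta_i=\mathcal W\theta^{(R)}$.

**Step 2: grouping directions.** Let $\Omega\subset\mathbb R^D$ be the union, over all supports of size $m$, of $\frac12$-nets of the unit sphere with at most $5^m$ points each. Then $\log\#\Omega\le C\delta^{-1/s}\log n$.

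For each $0\le i<j\le i^*$ we build a partition $\mathcal Q_{ij}$ of $\Omega$. Put $\hat W_\omega=\Phi^T\hat A_i\mathcal W^T\omega$. To *reduce* a set $\Omega'$ with an even order $q$ and a radius $r$, compute at scale $K_j$
$$\hat M(\omega)=\mathbb P_q\Big[\prod_{l=1}^q\hat W_\omega(\mathbf X_l)\Big],$$
where the brackets denote clipping to $[-r^{-q},r^{-q}]$. Keep a maximal subset of $\Omega'$ whose distinct points satisfy $\hat M(\omega-\omega')>r^q\log n$. Assign each discarded point to a kept point for which this inequality fails.

Write $k=k_j$ and $\eta_j=\delta^{1-tk}$. If $k=1/t$, then $\mathcal Q_{ij}$ has a single class. If $k<1/t$ and $k\le1/(pt)$, its classes are singletons. Otherwise $\gamma=p'(1-tk)$ lies in $(0,1)$. In that case, starting from $\Omega$, we do the following for $L=0,1,\dots$, with $q=2L+2$.

(a) If $2N\ge k+\mu_L+2$, stop.

(b) Otherwise, if $q\le p'$, reduce with order $q$ and radius $\delta^{\gamma/q}$, and go to the next $L$.

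(c) Otherwise, reduce with order $q$ and radius $\eta_j$, and stop.

Two points belong to the same class if the successive assignments lead them to the same final point.

**Step 3: combining scales.** For $1\le l\le i^*$, take the common refinement of all $\mathcal Q_{ij}$ with $j\ge l$. Fix a representative of each of its classes, and let $\pi_l\omega$ be the representative of the class of $\omega$. Put
$$\hat S(\omega)=\omega^T\hat\beta_0+\sum_{i=1}^{i^*}(\pi_i\omega)^T(\hat\beta_i-\hat\beta_{i-1}).$$
Let $\tilde\beta$ minimize $\max_{\omega\in\Omega}|\hat S(\omega)-\omega^Tb|$ over $b\in\mathbb R^D$. If $i^*=0$, take $\tilde\beta=\hat\beta_0$.

**Step 4: thresholding.** Let $2^{j_0}\le\Delta^{-1/s}<2^{j_0+1}$ and $\tau=\Delta2^{-j_0/2}$, and note that $\tau\ge n^{-1/2}$. Soft threshold the entries of $\tilde\beta$ of level $j$ at $\tau_j=\tau(j-j_0)_+^2$. Clip the resulting wavelet series to $[-2H,2H]$, with $H$ as in Condition 3 below. Subtracting its average over the values $X_{i,1}$ in the second half of the data gives $\hat g_1$.

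**Remark 1.** The procedure depends on the Besov indices, and Steps 2 and 3 search an exponentially large set. If $s_u>s/(2s+1)$ for all $u\ge2$, one can choose $N_1=2+1/s$ and $N\ge1/t$. These two steps then disappear, and the estimator runs in polynomial time.

## 4. Theoretical results

The dimension $d$, the indices and the constants below are fixed.

**Condition 1.** $\mathbf X$ has a density with $f_*\le f\le f^*$ on $[0,1]^d$, where $0<f_*<1<f^*$.

**Condition 2.** $E(\varepsilon\mid\mathbf X)=0$ and $E(e^{|\varepsilon|/H_0}\mid\mathbf X)\le2$.

**Condition 3.** For every $u$, $Eg_u(X_u)=0$, $\|g_u\|_\infty\le H$ and $\|g_u\|_{B^{s_u}_{p_u,q_u}}\le H$, where $s_u>0$ and $1\le p_u,q_u\le\infty$.

**Condition 4.** Either $p_1\ge2$ or $s\ge1/p_1$.

Let $\mathcal M$ be the class of distributions satisfying Conditions 1–3, and let
$$\mathcal R_n=\inf_{\hat g}\sup_{\mathcal M}E\|\hat g-g_1\|_2^2.$$
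Condition 4 is assumed in all three theorems.

**Theorem 1.** *If $N_1\ge2+1/s$ and $N_1>N_0$, the estimator of Section 3 satisfies*
$$\sup_{\mathcal M}E\|\hat g_1-g_1\|_2^2=O(n^{-2/N_1}).$$

**Theorem 2.** *For every $0<N<N^*$, $\mathcal R_n\ge n^{-2/N}$ for all large $n$. This remains true if $f$ is required to be continuous and $\varepsilon$ is independent of $\mathbf X$, with a known nondegenerate normal law satisfying Condition 2. Together with Theorem 1, this gives*
$$\mathcal R_n=n^{-2/N^*+o(1)}.$$

**Theorem 3.** *If (1.4) holds, then $\mathcal R_n\asymp n^{-2s/(2s+1)}$, and $\hat g_1$ with $N_1=2+1/s$ attains this rate. If one inequality in (1.4) is strictly reversed, then $\mathcal R_n\ge n^{c-2s/(2s+1)}$ for some $c>0$ and all large $n$. Moreover $t^*(s,p)\le s/(2s+1)$, with equality only for $p=1$.*

**Remark 2.** Since $\Psi(s,t,1)=(2+1/s+1/t)/2$, for $d=2$ and $p_2=1$ the risk exponent is
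$$\frac2{N^*}=\min\left\{\frac{2s}{2s+1},\ \frac4{2+1/s+1/s_2}\right\}.$$
The last term of (1.3) can be the largest. For $s=5/4$ and $p=9/7$ it equals $37/132$, while the other two equal $5/18$.

**Remark 3.** The lower bounds are minimax over the unknown density, so the least favorable density changes with $n$. When $N_0\ge2+1/s$ we determine the exponent but not the factor $n^{o(1)}$. In particular, we do not decide whether the exact oracle rate holds on the boundary of (1.4).

## 5. Proofs of theorems

Let $\beta$ consist of the first $D$ wavelet coefficients of $g^\circ=g_1-\int g_1$. At scale $K_i$, put
$$G_i=\mathbb E_2VV^T+\Pi,\qquad\theta_i=G_i^{-1}\mathbb E_2VU,\qquad B_i=\mathcal W\theta_i-\beta,\qquad\zeta_i=\hat\beta_i-\mathcal W\theta_i.$$
For $i<j$, let $T_{ij}\omega$ be the step function whose value on a cell $I$ of scale $K_j$ is $E\{\Phi(\mathbf X)^TG_i^{-1}\mathcal W^T\omega\mid X_2\in I\}$.

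**Lemma 5.1.** (a) *$\|G_i^{-1}\|\le C$. With probability $1-O(1/n)$, $\|\hat A_i-G_i^{-1}\|\le C(D\log n/\nu_i)^{1/2}$.*

(b) *Let $\mathcal A$ be a finite set of unit vectors, determined without the subsamples used for the iterations (3.6). With probability $1-O(1/n)$,*
$$\max_{\omega\in\mathcal A}|\omega^T\zeta_i|\le C\log n\,\{(\log\#\mathcal A+\log n)/\nu_i\}^{1/2}.$$

(c) *There is an event $\mathcal E_0$ of probability $1-O(1/n)$ such that $P(\mathcal E_0,\ \sqrt n|\zeta_{0,\lambda}|>x)\le Ce^{-cx}$ for all $\lambda$ and $x>0$.*

**Lemma 5.2.** *For all $\omega\in\mathbb R^D$,*
$$|\omega^TB_i|\le C\delta|\omega|+C\sum_{j>i}K_{j-1}^{-t}\|T_{ij}\omega\|_{p'}.$$

**Lemma 5.3.** *With probability $1-O(1/n)$, $\log\#\mathcal Q_{ij}\le C\nu_j\delta^2\log n$, and any $\omega,\omega'$ in the same class of $\mathcal Q_{ij}$ satisfy $\|T_{ij}(\omega-\omega')\|_{p'}\le C\eta_j\log n$.*

**Proof of Theorem 1.** Put $\pi_0\omega=\omega$ and $\pi_{i^*+1}\omega=0$. Summation by parts gives
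$$\hat S(\omega)-\omega^T(\beta+\zeta_0)=\sum_{i=0}^{i^*}(\pi_i\omega-\pi_{i+1}\omega)^TB_i+\sum_{i=1}^{i^*}(\pi_i\omega)^T(\zeta_i-\zeta_{i-1}).$$
For $j>i$, the points $\pi_i\omega$ and $\pi_{i+1}\omega$ lie in one class of $\mathcal Q_{ij}$. Also $K_{j-1}^{-t}\eta_j\le\delta^{1-\epsilon}$. By Lemmas 5.2 and 5.3, the first sum is $O(\delta^{1-\epsilon}\log n)$.

For $i\ge1$, the range of $\pi_i$ has log-cardinality $O(\nu_i\delta^2\log n)$, and $\nu_i\le\nu_{i-1}$. By Lemma 5.1(b), the second sum is $O(\delta\log^2n)$.

Both sums are therefore $O(\Delta)$, uniformly on $\Omega$, on an event $\mathcal E\subset\mathcal E_0$ of probability $1-O(1/n)$. On $\mathcal E$, the vector $B=\tilde\beta-\beta-\zeta_0$ thus satisfies $\max_\Omega|\omega^TB|\le C\Delta$. By the net property, its $m$ largest entries have Euclidean norm at most $C\Delta$. Since $m\ge2^{j_0}$, we may write
$$B=B'+B'',\qquad|B'|\le C\Delta,\qquad\max_\lambda|B''_\lambda|\le C\tau.$$

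Soft thresholding is 1-Lipschitz, so $B'$ contributes $O(\Delta^2)$ to the risk. Thresholding $\beta_\lambda+e$ at $\tau_j$ leaves an error of at most $\min(|\beta_\lambda|,2\tau_j)+(|e|-\tau_j)_+$. Take $e=\zeta_{0,\lambda}+B''_\lambda$. By Lemma 5.1(c) and $\tau\ge n^{-1/2}$,
$$\sum_\lambda E\big\{(|e|-\tau_{|\lambda|})_+^21_{\mathcal E}\big\}\le C\tau^2\sum_j2^je^{-c(j-j_0)_+^2}\le C\Delta^2.$$
With $\bar p=p_1\wedge2$, Condition 4 gives $s+1/2-1/\bar p>0$, and (2.1) gives
$$\sum_\lambda\min(|\beta_\lambda|,2\tau_{|\lambda|})^2\le C\sum_{j>j_0}\tau_j^{2-\bar p}\,2^{-j\bar p(s+1/2-1/\bar p)}\le C\Delta^2.$$

Condition 4 also gives $g_1\in B^{s\wedge1/2}_{2,\infty}$. The coefficients beyond the first $D$ thus have squared sum at most $CD^{-(2s\wedge1)}\le C\delta^2$. Clipping does not increase the error, because $|g^\circ|\le2H$, and the complement of $\mathcal E$ contributes $O(1/n)$. Hence the clipped series has risk $O(\Delta^2)$ for $g^\circ$. Finally, $g_1=g^\circ-Eg^\circ(X_1)$, so recentering changes the risk by at most a constant factor and a term $O(1/n)$. □

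The lower bound needs three more lemmas. Products of sign vectors are taken coordinatewise.

**Lemma 5.4.** *Fix $L\ge0$ and let $0<\rho\le n^{-c}m^{-L}$. For $\omega\in\{-1,1\}^m$ there is a law $\mathsf Q_\omega$ of a sign vector $\mathbf c$ with the following properties. It puts mass at least $\rho$ at $\omega$. The law of $\mathbf c\,\omega$ does not depend on $\omega$. Uniformly over nonempty sets $S$,*
$$\Big|E\prod_{j\in S}c_j\Big|\le2\rho\,1\{\#S\ge2L+2\}+O(n^{-2}).$$

For the other two lemmas, divide the ranges of $X_2$ and $X_3$ into $K$ and $K'$ equal cells. Call the endpoints *row nodes* and *column nodes*. Each observation determines a quadruple $(I,I+1,J,J+1)$ of nodes, and relative positions $\xi,\xi'\in[0,1]$ in its two cells.

An observation is *lonely* if it shares no row node with another observation. The remaining observations fall into *components*, connected through shared nodes. The *graph* of a component has one edge $IJ$ for each observation, and a single edge for each pair $(I,I+1)$ or $(J,J+1)$ that occurs.

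**Lemma 5.5.** *Suppose $K'\le K\le n^C$ and $KK'\ge n^{2+c}$. There is a constant $e_0$ such that, with probability tending to one uniformly under Condition 1, every component has at most $e_0$ observations and its graph is a tree.*

A *label system* assigns independent random labels to the nodes, from one finite distribution for rows and another for columns. It also specifies a number $\theta$, numbers $a_i$ and $b_j$, and polynomials $F_{\mathbf{ij}}(v,\xi')$. Here $\mathbf i=(i,i')$ and $\mathbf j=(j,j')$ are the labels of a quadruple. Put
$$\bar g=\theta v+a_i+b_j+\xi(a_{i'}-a_i)+\xi'(b_{j'}-b_j).$$

Given $M$ and $e_0$, let $M'=2Me_0$. A *pattern* $\mathcal T$ is a component as in Lemma 5.5, regarded as a set of quadruples up to renaming of the nodes, together with exponents in $\{0,\dots,M'\}$. Each observation carries three exponents $(h,h',r)$, and each edge $(I,I+1)$ or $(J,J+1)$ carries one. Let $\Gamma_{\mathcal T}$ be the expectation over the labels of the product of

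- the coefficient of $v^h\xi'^{h'}$ in $F_{\mathbf{ij}}(v,\xi')(\theta v+a_i+b_j)^r$, for each observation;
- the indicated power of $a_{i'}-a_i$ or $b_{j'}-b_j$, for each of the other edges.

**Lemma 5.6.** *Given $M$, $e_0$ and $\kappa>0$, there are two label systems, one with $\theta=0$ and one with $\theta\ne0$, with the following properties. All $F_{\mathbf{ij}}$ have degree at most $M'$ in each variable, $|F_{\mathbf{ij}}(0,\xi')-1|\le\kappa$ on $[0,1]$, and:*

(a) *for $r\le M$, the average of $F_{\mathbf{ij}}\bar g^r$ over $\mathbf i$ depends only on $(r,\xi)$ and is the same for both systems;*

(b) *every $\Gamma_{\mathcal T}$ is the same for both systems.*

**Proof of Theorem 2.** The bound $\mathcal R_n\ge cn^{-2s/(2s+1)}$ is classical; take a uniform design and no nuisance components [Tsybakov (2009), Chapter 2]. So let $2+1/s<N<N^*$ and $\delta=n^{-1/N}$. It is enough to prove $\mathcal R_n\ge c\delta^2n^{-2\epsilon}$ for every such $N$ and every $\epsilon>0$.

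In both constructions below, the Besov and supremum norms of the components tend to zero in prior probability. We may therefore take the error density to be the standard normal $\phi$. We may also center the components afterwards, absorbing the constants in $\alpha$, provided we measure the error modulo constants. The priors have finite support. Periodic convolution with a narrow kernel makes each density continuous and preserves its bounds, while changing the experiment arbitrarily little.

We shall define a random function $\tilde f$ close to 1, and a regression function $g$, from independent labels. We set $f=\tilde f/\int\tilde f$ and reweight the law of the labels in proportion to $(\int\tilde f)^n$. The mixture density of the data is then
$$Z^{-1}E\prod_{i=1}^n\tilde f(\mathbf X_i)\,\phi(Y_i-g(\mathbf X_i)),\tag{5.1}$$
where $E$ refers to the original independent labels and $Z$ is a constant.

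*Case 1: $N<\Psi(s,t,p)$ for a nuisance component*, say $(t,p)=(s_2,p_2)$. Then $t<1/2$. We claim that there are $L\ge0$, $\gamma\in(0,1)$, $k$ and $0<\mu<\mu_L$ with
$$tk+\gamma(1-1/p)<1,\qquad2N<k+\mu+2,\qquad(2L+2)N<(2L+1)k+\mu+2\gamma.\tag{5.2}$$

For $p\le2$ this follows from (3.1), after slightly decreasing $k$ and $\mu_L$. For $p>2$, take $(L,\gamma)$ at which the minimum in (3.1) exceeds $N$.

- If $L\ge1$, then $k+\mu_L\le1/t$, so $N<1+1/(2t)$. Then (5.2) holds with a large $L$ and a small $\gamma$.
- If $L=0$, then $2N<1/s+\max\{1/t,\,2+1/(2t)\}$. This forces $t<1/4$ and $2N<1/s+1/t$. Then (5.2) holds with $L=0$ and a small $\gamma$.

Note that (5.2) implies $k>N$. Put $K=\lceil\delta^{-k}\rceil$, $m=\lceil\delta^{-\mu}\rceil$, $\rho=\delta^\gamma$ and $A=\delta^{1-\gamma}$. Fix $M$ with $A^{M+1}\le1/n$. Take a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. For a sign vector write $\mathbf c(x)=\sum_jc_j\psi(mx-j+1)$.

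Fix $\omega\in\{-1,1\}^m$. Each node $I=0,\dots,K$ receives an independent label $(l_I,\mathbf c_I,\chi_I)$. Here $\mathbf c_I\sim\mathsf Q_\omega$, and $\chi_I$ is an indicator of mean $\rho$ such that $\mathbf c_I=\omega$ whenever $\chi_I=1$. The variable $l_I$ is uniform on $\{0,\dots,M\}$ and independent of $(\mathbf c_I,\chi_I)$. Put $a_I=l_I\chi_I$.

Let $\ell_0,\dots,\ell_M$ be the Lagrange polynomials for the points $0,\dots,M$. For a small constant $\kappa$, define
$$F_l(v)=\frac{M+1}\rho\,E\{\ell_l(a_I-\kappa\rho v)-\ell_l(a_I)\}.$$
Then $\sum_lF_l=0$, and $|F_l|\le C\kappa$ on $[-1,1]$. For every polynomial $P$ of degree at most $M$,
$$E\big[\{1+F_{l_I}(\mathbf c_I(x))\}\,P(a_I+\kappa\rho\,\omega(x))\big]=EP(a_I).\tag{5.3}$$
Indeed, the term in $F$ averages to zero on $\{\chi_I=0\}$. On $\{\chi_I=1\}$, Lagrange interpolation shows that it contributes $EP(a_I)-EP(a_I+\kappa\rho\,\omega(x))$.

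Let $\varphi_I$ be the piecewise linear hat function of node $I$. Set
$$g_1=\kappa\delta\,\omega(x_1),\qquad g_2=A\sum_Ia_I\varphi_I(x_2),\qquad\tilde f=\prod_{I}\{1+F_{l_I}(\mathbf c_I(x_1))\},$$
where the product is over the two endpoints of the cell of $x_2$. The other components vanish.

The $C^{\tilde s}$ norm of $g_1$ tends to zero for some $\tilde s>s$, because $\mu<1/s$. Changing one label changes $(\int\tilde f)^n$ by a factor $e^{O(n/K)}$, so $P(\chi_I=1)\le C\rho$ also after reweighting. By Proposition 1(c) and (5.2), the expected Besov norm of $g_2$ is $O(K^tA\rho^{1/p})=o(1)$.

We now compare the mixtures for $\omega$ and $\omega'$. Reflecting $x_1$ within each bump where $\omega$ and $\omega'$ differ carries one mixture to the other. Hence the law of $(X_{i,2})_{i\le n}$ is the same for both, and we condition on these values.

Call a maximal run of occupied cells a *cluster*. Distinct clusters use distinct labels, so (5.1) factorizes over clusters. Let $\mathcal L_\omega$ be the factor of a cluster with $q$ observations, divided by $\prod\phi(Y_i)$, and let $y=\sum|Y_i|$ over that cluster. Then $\mathcal L_\omega\ge C^{-q}e^{-y}$. The normalizing constant of the factor is at least $C^{-q}$ and, by the same reflection, does not depend on $\omega$.

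If $q=1$, write $g=A\sum_I\varphi_I(x_2)\{a_I+\kappa\rho\,\omega(x_1)\}$. By (5.3), applied at both nodes, $E(\tilde fg^r)$ does not depend on $\omega$ for $r\le M$. Taylor expansion of $\phi$ gives $|\mathcal L_\omega-\mathcal L_{\omega'}|\le Ce^{Cy}/n$.

If $q\ge2$, we use $E|g(x)|\le C\delta$, which gives
$$\mathcal L_\omega=E\prod_i\tilde f(\mathbf X_i)+O(C^qe^{Cy}\delta).$$
Given the $l_I$, the product is a polynomial in the signs. It has degree at most $q$ in each $\mathbf c_I$, and its coefficients have absolute sum at most $C^q$. Lemma 5.4 gives
$$|\mathcal L_\omega-\mathcal L_{\omega'}|\le C^qe^{Cy}\big(\delta+\rho\,1\{q\ge2L+2\}\big).$$

The chi-square divergence of a cluster is therefore $O(n^{-2})$ if $q=1$, and at most $C^q(\delta^2+\rho^21\{q\ge2L+2\})$ otherwise. The expected number of clusters with $q$ observations is at most $K\binom nq(f^*q/K)^q\le C^qn_q(K)$. Since $n/K\to0$, the Kullback–Leibler divergence between the two mixtures is at most
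$$C\{n^{-1}+n_2(K)\delta^2+n_{2L+2}(K)\rho^2\},$$
which is $o(m)$ by (5.2).

By the Varshamov–Gilbert bound, there are $2^{m/8}$ sign vectors whose functions $g_1$ are $c\delta$-separated modulo constants. By Fano's lemma, the average probability of misidentifying $\omega$ among them tends to one [Tsybakov (2009), Chapter 2]. The priors put mass $1-o(1)$ on $\mathcal M$, so $\mathcal R_n\ge c\delta^2$.

*Case 2: Case 1 does not apply.* We may then assume $2N<1/s_2+1/s_3$ and $s_2\le s_3$. Since $N>2$, we have $s_2<1/2$. By (3.3), $2N\ge2+1/s_2$, so $s_3<1/2$ as well.

Choose $k\ge k'>0$ with $k<1/s_2$, $k'<1/s_3$ and $k+k'>2N$. Put $K=\lceil\delta^{-k}\rceil$ and $K'=\lceil\delta^{-k'}\rceil$. Take $e_0$ from Lemma 5.5, and $M$ with $n^{-\epsilon M}+(\delta\log n)^M\le n^{-2}$. For each system of Lemma 5.6, with $\kappa$ small, set
$$v=n^{-\epsilon}x_1,\qquad\tilde f=F_{\mathbf{ij}}(v,\xi'),\qquad g=\delta\bar g.$$
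This $g$ is additive, and its two nuisance components are continuous and piecewise linear. By Proposition 1(c), all norms tend to zero.

Let $\mathcal E$ be the event that the conclusion of Lemma 5.5 holds and $\max|Y_i|\le\log n$. It has probability $1-o(1)$ under both mixtures. On $\mathcal E$, expand each factor $\tilde f\,\phi(Y_i-\delta\bar g)/\phi(Y_i)$ in powers of $\delta\bar g$. Discard the powers of $\delta\bar g$ above $M$, and then the powers of $v$ above $M$. Each factor is bounded away from zero and changes by $O(n^{-2})$. The expectation in (5.1) thus changes by a factor $1+O(1/n)$.

The truncated expectation is the same for both systems. To see this, first average over the row labels of the lonely observations. By Lemma 5.6(a), this gives factors that involve neither the column labels nor the system. The rest factorizes over components. Each of these factors is a linear combination of the $\Gamma_{\mathcal T}$, with coefficients depending only on the data, and Lemma 5.6(b) applies.

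Integrating over $\mathcal E$ shows that the ratio of the two constants $Z$ tends to one. The total variation distance between the mixtures therefore tends to zero. The two target functions differ by $\theta\delta n^{-\epsilon}x_1$, so Le Cam's two-point argument gives $\mathcal R_n\ge c\delta^2n^{-2\epsilon}$. □

**Proof of Theorem 3.** Let $N=2+1/s$. By Theorems 1 and 2 and the classical lower bound, it suffices to compare $\Psi$ with $N$. We may take $p\le2$. From (3.1), $\Psi(s,t,p)>N$ exactly when $t<t^\circ$, where
$$t^\circ=\sup_{L,\gamma}\frac{1-\gamma/p'}{N+\kappa_L(\gamma)},\qquad\kappa_L(\gamma)=\max\Big\{\frac1s-\mu_L,\ \frac{N-\mu_L-2\gamma}{2L+1}\Big\}.$$
If $t>t^\circ$, then $\Psi<N$. This is because $1-\gamma/p'\ge1/2$, so replacing $t^\circ$ by $t$ lowers every $k$ in (3.1) by a fixed amount.

It remains to show that $t^\circ=t^*$. For $\gamma<L/s$ we have $\kappa_L=\max\{1/s,N/(2L+1)\}-\gamma/L$. For $\gamma\ge L/s$ we have $\kappa_L=2(1-\gamma)/(2L+1)$. The ratio is monotone on each piece, so only the endpoints matter.

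- At $\gamma=0$ with $L\ge1$, the largest value is $s/(2s+2)$, attained for $L\ge s$.
- At $\gamma=1$, the largest value is $s/\{p(2s+1)\}$, attained for $L=0$.
- At $\gamma=L/s$ with $0\le L\le s$, the value is $(2L+1)(s-L/p')/\{4s(L+1)+1\}$.

In the last case, if $L\le s-1/2$, then $\kappa_L\ge(1-\gamma)/s$. The value is then at most $(1-\gamma/p')/\{N+(1-\gamma)/s\}$, which lies between the first two values. Only $L=\lfloor s\rfloor$ remains, and this gives (1.3).

Each of the three values is at most $1/N$. Equality requires $\gamma=1$ and $p=1$. □

## APPENDIX: Proofs of lemmas

**Proof of Lemma 5.1.** We drop the index $i$ where no confusion can arise. By (3.5), $\mathbb E_2VV^T=2\sum_Iw_{I,2}\operatorname{Cov}(\Phi\mid I)$. Given $X_2\in I$, the other covariates have a density between $f_*/f^*$ and $f^*/f_*$. Under the uniform density, $\operatorname{Cov}(\Phi)=\mathrm{Id}-\Pi$. Hence the eigenvalues of $G$ lie in $[c,C]$.

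Write $G=G'+G''$, where $G'$ is diagonal with entries $2\sum_Iw_{I,2}E(\Phi_\lambda^2\mid I)\asymp1$. All entries of $G''$ are $O(1/D)$. Since $G^{-1}=G'^{-1}-G'^{-1}G''G^{-1}$,
$$\max_\lambda|(G^{-1}a-G'^{-1}a)_\lambda|\le C|a|/\sqrt D.\tag{A.1}$$
In particular, $\|G\|_\infty+\|G^{-1}\|_\infty\le C$.

Let $\hat G=\mathbb P_2VV^T+\Pi$. As $|V|^2\le CD$, Proposition 2(a) gives $\|\hat G-G\|\le C(D\log n/\nu)^{1/2}\le n^{-c}$ with the required probability. This proves (a).

By Bernstein's inequality, with probability $1-O(1/n)$, each coordinate of $V$ is nonzero for at most $C\nu/D$ pairs. Hence $\|\hat G\|_\infty\le C$. The $l$th term of the series $\hat A=\sum_l\{G^{-1}(G-\hat G)\}^lG^{-1}$ then has $\|\cdot\|_\infty$ norm at most $C\min(C^l,\sqrt D\,n^{-cl})$. It follows that $\|\hat A\|_\infty\le C$.

Put $\xi_l=(\mathbb P_2-\mathbb E_2)V(U-V^T\theta^{(l)})$, and suppose that $\theta^{(l)}$ has entries $O(D^{-1/2})$. Conditionally on the earlier subsamples and the covariates, the residual $U-V^T\theta^{(l)}$ is then uniformly subexponential. For a unit vector $a$, we have $|a^TV|\le C\sqrt D$ and $\mathbb E_2(a^TV)^2\le C$. Since $D\le\nu$, Bernstein's inequality gives, conditionally on the earlier subsamples,
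$$P(\sqrt\nu\,|a^T\xi_l|>x)\le Ce^{-cx}.\tag{A.2}$$
So $\xi_l$ has entries $O(D^{-1/2})$ with probability $1-O(1/n)$. The vector $\mathbb E_2V(U-V^T\theta^{(l)})$ also has such entries, because $\mathbb E_2|V_\lambda|\le CD^{-1/2}$. Since $\|\hat A\|_\infty\le C$, the same is true of $\theta^{(l+1)}$. By induction, it holds for all $l\le R$ with probability $1-O(1/n)$.

From (3.6),
$$\theta^{(R)}-\theta_i=-(\mathrm{Id}-\hat AG)^R\theta_i+\sum_{l<R}(\mathrm{Id}-\hat AG)^{R-1-l}\hat A\xi_l.\tag{A.3}$$
The first term has norm $O(1/n)$, as $|\theta_i|\le C$. The matrices in the sum have bounded norm and are determined before the iterations. Thus (A.2) and $\nu_0\asymp n$ give (c).

For (b), apply Proposition 2(b) to each term of the sum in (A.3), conditionally on the earlier subsamples. With probability $1-O(1/n)$, all residuals are $O(\log n)$ and $\|\mathbb P_2VV^T\|\le C$. Given such data, each symmetrized sum is sub-Gaussian with variance factor $C\log^2n/\nu$. A union bound over $\mathcal A$ completes the proof. □

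**Proof of Lemma 5.2.** Let $\theta$ be the vector with $\Pi\theta=0$ that represents the functions $P_Dg_u-\int g_u$, $u\ne2$. Put $h_u=g_u-P_Dg_u$. By Proposition 1 and the choice of $D$, $\|h_1\|_2\le C\delta$ and $\|h_u\|_1\le C\delta$ for $u\ge3$. In particular, $|\mathcal W\theta-\beta|\le C\delta$.

With $W=\Phi^TG_i^{-1}\mathcal W^T\omega$,
$$\omega^T\mathcal W(\theta_i-\theta)=2\sum_Iw_{I,2}\operatorname{Cov}\Big(W,\ g_2+\sum_{u\ne2}h_u\ \Big|\ I\Big).$$
The term in $h_1$ is $O(\delta|\omega|)$, since $\|W\|_2\le C|\omega|$. The vector $\mathcal W^T\omega$ is supported on the first block. By (A.1), for $u\ge3$ the $x_u$-part of $W$ is therefore bounded by $C|\omega|$. Integrating out the other variables first shows that the term in $h_u$ is $O(\|h_u\|_1|\omega|)$.

Let $E_j$ be conditional expectation given the cell of $X_2$ at scale $K_j$. These cells are nested. Since $\|g_2-E_jg_2\|_p\le C\|g_2-P_{K_j}g_2\|_p$, this norm is $O(K_j^{-t})$.

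The term in $g_2$ equals $2E\{\tilde wW(g_2-E_ig_2)\}$. Here $\tilde w=w_{I,2}/P(X_2\in I)$ is bounded, and is constant on the cells of scale $K_i$. By telescoping, the expectation equals
$$\sum_{j>i}E\{\tilde w\,(T_{ij}\omega)(E_jg_2-E_{j-1}g_2)\}+E\{\tilde wW(g_2-E_{i^*}g_2)\}.$$
Hölder's inequality bounds the sum as required. The last term is $O(\delta|\omega|)$, because $|E(W\mid X_2)|\le C|\omega|$ and $K_{i^*}^{-t}\le\delta$. □

**Proof of Lemma 5.3.** Write $k=k_j$ and $\eta=\eta_j$. Note that $\nu_j\delta^2\asymp\delta^{-(2N-k-2)}$.

If $k=1/t$, then $\eta=1$, and the claim follows from $\|T_{ij}\omega\|_\infty\le C|\omega|$. If $k\le1/(pt)$, then (3.4) gives $2N-k-2>1/s$, so the singletons are few enough. Consider the remaining case.

Define $\hat T$ like $T_{ij}$, with $\hat A_i$ in place of $G_i^{-1}$, and work on the event of Lemma 5.1(a). By (3.4) and $t\le1/2$,
$$\|(\hat T-T_{ij})\omega\|_\infty\le C\delta^{(1/t-k_i)/2}|\omega|\le C\eta|\omega|.$$
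So it suffices to treat $\hat T$. On each cell, $\hat T\omega$ is a linear form in $\omega$ of bounded norm.

*One reduction.* Suppose that $\log\#\Omega'\le C\delta^{-\mu_L}\log n$ and
$$n_q(K_j)\,r^{2q}\ge n^c\delta^{-\mu_L}.\tag{A.4}$$
For $|\omega|\le2$, the unclipped version of $\hat M(\omega)$ has mean
$$M(\omega)=\sum_Iw_{I,q}(\hat T\omega|_I)^q\asymp\|\hat T\omega\|_q^q.$$
The product being averaged has a bounded second moment in each cell, so clipping changes the mean by $O(r^q)$. By Bernstein's inequality,
$$P\big(|\hat M(\omega)-E\hat M(\omega)|>r^q\big)\le2\exp\{-c\,n_q(K_j)r^{2q}\}.$$
By (A.4), with probability $1-O(1/n)$ we have $|\hat M-M|\le Cr^q$ at all differences of points of $\Omega'$.

On this event, the kept points are $r$-separated for $\|\hat T\cdot\|_\infty$. By Proposition 2(c), their log-cardinality is at most $Cr^{-2}\log n$. Each assignment, from $\omega$ to $\omega'$ say, satisfies $\|\hat T(\omega-\omega')\|_q^q\le Cr^q\log n$.

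*The iteration.* We show by induction that the set at stage $L$ has log-cardinality at most $C\delta^{-\mu_L}\log n$. This holds for $L=0$. If rule (a) applies, it is the required bound on the number of classes.

If rule (b) applies, the first term of the minimum in (3.1) exceeds $N$. Since $N>\Psi$, the second term is less than $N$, that is, $qN>(q-1)k+\mu_L+2\gamma$. This is (A.4). The new set is contained in $\Omega$, and $r^{-2}=\delta^{-\gamma/(L+1)}$, so the induction continues. Since $q\le p'$ and $\hat T$ is bounded, each assignment satisfies
$$\|\hat T(\omega-\omega')\|_{p'}^{p'}\le C\delta^\gamma\log n=C\eta^{p'}\log n.$$

If rule (c) applies, then $L\ge1$, because $p'\ge2$. We must have $L<tp'$. Otherwise $k+\mu_L\le k+\gamma/(tp')=1/t$, and rule (a) would apply by (3.4). Hence $t>L/q$. Also $\mu_L\le\gamma/L\le(2+2/L)(1-tk)$.

Put $\underline N=1+1/(2t)$, so that $\underline N<N<k<1/t$. To obtain (A.4) with $r=\eta$, it is enough to show that
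$$q\underline N\ge(q-1)x+(2q+2+2/L)(1-tx)\qquad\text{for }\underline N\le x\le1/t.$$
Both sides are affine in $x$, so we check the endpoints. At $x=1/t$ the inequality reads $qt\ge L$, which holds. At $x=\underline N$ it reads
$$1+2t\ge2t(1-2t)(2L+3+1/L).$$
This is trivial for $t=1/2$. Otherwise put $y=2t$, so that $L/(L+1)<y<1$. The inequality becomes $1/y+2/(1-y)\ge2L+3+1/L$. Its left side increases on $[1/2,1)$, and equality holds at $y=L/(L+1)$.

So (A.4) holds. Each assignment has $\|\hat T(\omega-\omega')\|_{p'}\le C\eta\log n$, since $p'<q$. The final log-cardinality is at most $C\eta^{-2}\log n$. This is small enough, because $2(1-tk)\le1/t-k<2N-k-2$.

The number of stages is bounded, so the triangle inequality gives the bound on the diameter of a class. □

**Proof of Lemma 5.4.** Let
$$\mathcal K(\mathbf c)=\sum_S\prod_{j\in S}c_j\omega_j,$$
where the sum is over sets of even size at most $2L$, including the empty set. Consider the signed measure that has atoms of mass $\rho$ at $\omega$ and at $-\omega$, together with the density $1-2\rho\mathcal K$ relative to the uniform law. It has total mass one. Its moment of index $S\ne\emptyset$ equals $2\rho\prod_{j\in S}\omega_j$ if $\#S$ is even and at least $2L+2$, and is zero otherwise.

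Under the uniform law, $\|\mathcal K\|_2\le Cm^L$. By Proposition 2(d), with a large fixed $r$,
$$E(2\rho\mathcal K-1)_+\le E|2\rho\mathcal K|^r=O(n^{-2}).$$
Replace the density by its positive part, rescaled to have mass $1-2\rho$. This gives $\mathsf Q_\omega$, and changes each moment by $O(n^{-2})$. □

**Proof of Lemma 5.5.** Within a set of observations, form row groups and column groups by linking observations that share a row node or a column node, respectively. By Condition 1, the expected number of sets of $e$ observations with $r$ row groups and $r'$ column groups is at most $C_e\,n^eK^{r-e}K'^{\,r'-e}$.

Taking $r=1$ and $e$ large shows that, with probability $1-o(1)$, all row groups of the sample have bounded size. Row groups of nonlonely observations have at least two members. For a union of $r$ such groups we thus have $e\ge2r$, and the bound is at most $C_e(n^2/K)^rK'^{\,r'-e}$.

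A component with at least $r$ row groups contains a connected union of exactly $r$ of them, and for this union $e\ge r+r'-1$. The expected number of such unions of bounded size is $O(K'\{n^2/(KK')\}^r)$, which tends to zero for a large fixed $r$. Hence the components have bounded size with probability $1-o(1)$.

If the graph of a component is not a tree, then $e\ge r+r'$. The expected number of such components of bounded size is $O(n^2/(KK'))=o(1)$. □

**Proof of Lemma 5.6.** Let the column labels be uniform on $\{1,\dots,R\}$, with $R$ chosen below. The row labels consist of $R$ *free* labels, each of probability $w$, and $M+1$ *reserve* labels, each of probability $(1-Rw)/(M+1)$. The reserve labels have the $a$-values $0,\dots,M$.

Let $z$ collect the free $a_i$, all $b_j$, and the coefficients of those $F_{\mathbf{ij}}$ for which $i$ and $i'$ are both free. Put $F_{\mathbf{ij}}=1$ if exactly one of $i,i'$ is free. When both are reserve labels, define $F_{\mathbf{ij}}$ by requiring
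$$E_{\mathbf i}\{F_{\mathbf{ij}}P(a_i,a_{i'})\}=\frac1{(M+1)^2}\sum_{l,l'=0}^MP(l-\Sigma,\,l'-\Sigma),\qquad\Sigma=\theta v+b_j+\xi'(b_{j'}-b_j),$$
for all polynomials $P$ of degree at most $M$ in each argument. Lagrange interpolation on $\{0,\dots,M\}^2$ gives a unique solution. It has degree at most $M'$ in $v$ and in $\xi'$, and equals 1 when $w=0$ and $\Sigma=0$. Choosing $P(a,a')=\{\Sigma+a+\xi(a'-a)\}^r$ proves (a) for all values of $(z,w,\theta)$.

The vector $\Gamma=(\Gamma_{\mathcal T})$ has finitely many entries, and they are polynomials in $z$, $w$, $\theta$ and $(1-Rw)^{-1}$. We claim that, for a suitable $R$, the derivative $\partial_z\Gamma$ is onto at some point with $\theta=0$.

Given the claim, a maximal minor of $\partial_z\Gamma$ at $\theta=0$ is a nonzero rational function of $(z,w)$. It is therefore nonzero at a point where $w>0$ and the $b_j$ are as small as we please, and the free $F_{\mathbf{ij}}$ are as close to 1 as we please. For small $\theta\ne0$, the implicit function theorem gives a nearby $z'$ with $\Gamma(z',w,\theta)=\Gamma(z,w,0)$. This proves the lemma.

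To prove the claim, set $\theta=0$. Let $\Gamma^0_{\mathcal T}(z)$ be the unweighted sum of the product defining $\Gamma_{\mathcal T}$, over all labelings that use no reserve label.

*Removing the reserve labels.* Divide the free $F_{\mathbf{ij}}$ by $w^2$ and let $w\to0$. The other $F_{\mathbf{ij}}$ stay bounded. If $\mathcal T$ has $e$ observations, $\varrho$ row nodes and $\varrho'$ column nodes, multiply $\Gamma_{\mathcal T}$ by $w^{2e-\varrho}R^{\varrho'}$. The labelings without reserve labels then contribute exactly $\Gamma^0_{\mathcal T}$.

A labeling with $\varrho_1\ge1$ reserve nodes, touched by $e_1$ observations, contributes $O(w^{2e_1-\varrho_1})$. Clearly $\varrho_1\le2e_1$. Equality would make these $e_1$ observations lonely, so it cannot occur. Thus the rescaled $\Gamma$ converges to $\Gamma^0$ coefficientwise as a polynomial in $z$. It is enough to find a point where $\partial_z\Gamma^0$ is onto.

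*Linear independence.* With $R_0=2e_0$ labels, the polynomials $\Gamma^0_{\mathcal T}$ are linearly independent. Suppose there is a nontrivial relation. Among the patterns with a nonzero coefficient, choose $\mathcal T$ with the most nodes, and label its nodes injectively.

Extract from the relation the coefficient of the resulting monomial in the coefficients of $F$. By maximality, only bijective labelings contribute. These come from patterns that have the same quadruples and the same exponents $(h,h')$ as $\mathcal T$. We obtain a linear combination of monomials in the forms $a_i+b_j$, $a_{i'}-a_i$ and $b_{j'}-b_j$ attached to the edges of the graph of $\mathcal T$.

That graph is a tree, so these forms are linearly independent, as one sees by removing leaves. Distinct monomials in them are thus linearly independent too. The monomial belonging to $\mathcal T$ has as its coefficient the coefficient of $\mathcal T$ in the relation, multiplied by the number of automorphisms of $\mathcal T$. This is nonzero, a contradiction.

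*Full rank.* If there are $Q$ patterns, we can therefore find $z_1,\dots,z_Q$ such that the matrix $(\Gamma^0_{\mathcal T}(z_l))$ is invertible. Take $R=QR_0$ and split the labels into $Q$ blocks. Use $z_l$ on block $l$, with its polynomials $F$ multiplied by a variable $\lambda_l$. Set $F_{\mathbf{ij}}=0$ unless all four labels lie in one block. Since patterns are connected,
$$\Gamma^0_{\mathcal T}=\sum_l\lambda_l^{e(\mathcal T)}\,\Gamma^0_{\mathcal T}(z_l),$$
where $e(\mathcal T)$ is the number of observations in $\mathcal T$. The Jacobian in $(\lambda_l)$ at $(1,\dots,1)$ is $(e(\mathcal T)\Gamma^0_{\mathcal T}(z_l))$, which is invertible. This proves the claim. □
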